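# A Quantitative Zero–Two Law for the Projected Consensus Algorithm on Fixed Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—This letter asks how quickly aperiodicity brings each agent of the projected consensus algorithm to rest. We assume that: 1) the $m$ closed convex constraint sets have a common point within distance $R$ of all initial states; 2) the weights form a fixed row-stochastic matrix $A$; and 3) for some $r$, each row of $A^r$ shares mass at least $\alpha>0$ with the same row of $A^{r+1}$, as happens on every strongly connected aperiodic graph. With $\tau=(r+1)^2/\alpha$, we prove that no agent moves at step $k$ by more than an absolute constant times $R\min\{\sqrt{\tau/k},\,m\tau/k\}$. No self-loops, regularity of the sets or further information on the weights is needed. When $\tau$ is bounded, the dependence on $m$ and $k$ is optimal. For symmetric weights, the factor $m$ improves to $1+\sqrt{\log m}$, again of optimal order. If the third assumption fails, the worst-case move is $2R$ at every step.**

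***Index Terms*—Constrained consensus, directed networks, aperiodicity, convergence rate.**

## I. Introduction

Many distributed computations require agents to agree on a point that satisfies all of their private convex constraints. In the projected consensus algorithm of Nedić *et al.* [1], each agent repeatedly averages the states it receives and projects the result onto its own set. Nedić and Liu [2] obtained a geometric rate when every agent has a self-loop and the sets satisfy a regularity condition. Further convergence results based on averaging inequalities are given in [3]. Takahashi and Kawashima [4] showed that, on a fixed strongly connected graph, aperiodicity can replace the self-loops. They left the rate open.

The proof in [4] uses the largest distance of an agent from a feasible point, so it never refers to the stationary distribution of the weights. It needs aperiodicity only to exclude oscillation. This suggests a question: *how fast does aperiodicity stop the motion of every agent, uniformly over the sets and over all other features of the weights?* Agreement itself has no such uniform rate, because a weak link can delay it arbitrarily.

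The objective of this letter is to answer this question for fixed stochastic weights and sets with a common point. We measure aperiodicity by one local number $\tau$. We show that the largest increment at step $k$, relative to the initial error, is $O(\min\{\sqrt{\tau/k},m\tau/k\})$. A single directed ring with $\tau=2$ attains this order for all $k$. For symmetric weights, $m$ can be replaced by $1+\sqrt{\log m}$. It follows that, on every strongly connected aperiodic network with $m\ge2$, the worst-case disagreement of the last iterate has exact order $k^{-1/2}$, with constants depending on the network.

Three lines of earlier work are closest. Without constraints, the dichotomy behind our result is the zero–two law of Ornstein and Sucheston [5]. For cyclic projections, which correspond to a periodic ring, increments of order $o(1/k)$ were proved for subspaces in [6]. Reich and Zalas [7] obtained increments $o(k^{-1/2})$ and distances $o(k^{-1/4})$ for convex sets. Finally, for symmetric weights the algorithm is a projected gradient method. Bounds of order $1/k$ are standard for such methods in the Euclidean norm [8], but cost a factor $\sqrt m$ in the maximum norm. To our knowledge, maximum-norm bounds of the kind proved here have not been given for projected consensus.

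Our proofs combine several known tools: energy estimates for parabolic variational inequalities [9], sector inequalities from cycle decompositions [10], the PageRank vector [11], and De Giorgi's truncation method [12]. The key observation is that the sector constant can be bounded by the number of agents that are still moving fast, and that this number can be driven to zero.

## II. Projected Consensus Algorithm

Let $X_1,\dots,X_m\subseteq\mathbb R^n$ be closed convex sets with $X=\cap_iX_i\ne\emptyset$. Let $A$ be a nonnegative matrix with $(i,j)$ entry $a^i_j$ and all row sums equal to one. These conditions hold throughout. The communication graph has an edge $(j,i)$ when $a^i_j>0$. Starting from $x^i(0)\in X_i$, the algorithm is

$$x^i(k+1)=P_{X_i}[w^i(k)],\qquad w^i(k)=\sum_j a^i_jx^j(k),\tag{1}$$

where $P_{X_i}$ is the Euclidean projection. Hence

$$\langle w^i(k)-x^i(k+1),\,z-x^i(k+1)\rangle\le0\quad\text{for all }z\in X_i.\tag{2}$$

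The result of [4] reads as follows.

*Theorem 1 ([4]):* If the communication graph is strongly connected and aperiodic, then all states converge to one point of $X$.

To quantify the motion of the agents, define

$$v^i(k)=x^i(k+1)-x^i(k),\qquad \delta(k)=\max_i\|v^i(k)\|,\qquad R=\min_{u\in X}\max_i\|x^i(0)-u\|.$$

Let $\Delta_k(A)$ be the supremum of $\delta(k)$ over all dimensions, sets and initial states with $R\le1$. By scaling, $\delta(k)\le R\Delta_k(A)$ for every instance. Taking $X_i=\mathbb R$ shows that $\Delta_k(A)\ge\|A^{k+1}-A^k\|_\infty$, where $\|\cdot\|_\infty$ is the largest absolute row sum.

## III. Convergence Analysis

We work under the following condition, which does not require connectivity.

*Assumption 1:* There are an integer $r\ge0$ and $\alpha\in(0,1]$ such that

$$\sum_j\min\{[A^r]_{ij},[A^{r+1}]_{ij}\}\ge\alpha\quad\text{for all }i.\tag{3}$$

We put $\tau=(r+1)^2/\alpha$.

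Condition (3) is equivalent to $\|A^{r+1}-A^r\|_\infty\le2(1-\alpha)$. It holds in the setting of Theorem 1, since large powers of $A$ are then positive. Often $\tau$ does not depend on $m$. Self-loops of weight at least $\alpha$ allow $r=0$. If every vertex lies on cycles of lengths two and three with edge weights at least $a$, one can take $r=2$ and $\alpha=a^3$.

In the lemmas and proofs of this section, we translate and scale so that $0\in X$ and $\|x^i(0)\|\le1$ for all $i$. Inequalities between vectors are entrywise. For a family of vector sequences $y=(y^i(k))$, define four column vectors in $\mathbb R^m$ by

$$\begin{aligned}
[N_y(k)]_i&=\|y^i(k)\|^2,& [e_y(k)]_i&=\sum_ja^i_j\|y^j(k)-y^i(k+1)\|^2,\\
[c_y(k)]_i&=\|y^i(k+1)-y^i(k)\|^2,& [d_y(k)]_i&=\sum_ja^i_j\|y^j(k)-y^i(k)\|^2.
\end{aligned}$$

Note that $d_y\le2e_y+2c_y$ and $e_y\le2d_y+2c_y$. A sequence of nonnegative vectors $N(k)$ is called a *storage* for $y$ if

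$$N(k+1)+e_y(k)\le AN(k)\quad\text{for all }k.\tag{4}$$

For $\lambda\ge0$, let $B_\lambda$ be the closed ball of radius $\lambda$ about the origin, and define the truncated increments

$$g^i_\lambda(k)=v^i(k)-P_{B_\lambda}[v^i(k)].$$

Thus $g_0=v$, and $\|g^i_\lambda(k)\|=\max\{\|v^i(k)\|-\lambda,0\}$. Also, $g^i_\lambda(k)$ is $v^i(k)$ times a number in $[0,1]$.

The first lemma contains all that we use about projections.

*Lemma 1:* If $y=x$ or $y=g_\lambda$, then $N_y$ is a storage for $y$. Moreover,

$$\|g^i_\lambda(k)\|^2\le\sum_ja^i_j\langle g^i_\lambda(k),\,x^j(k)-x^i(k)\rangle.\tag{5}$$

*Proof:* Expanding the squares shows that (4) with $N=N_y$ is equivalent to

$$\sum_ja^i_j\langle y^i(k+1),\,y^j(k)-y^i(k+1)\rangle\ge0\quad\text{for all }i,k.$$

For $y=x$, take $z=0$ in (2). For $y=v$, add (2) at time $k$ with $z=x^i(k+2)$ to (2) at time $k+1$ with $z=x^i(k+1)$. For $y=g_\lambda$, the projection inequality for $B_\lambda$ gives

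$$\langle g^i_\lambda(k+1),\,g^j_\lambda(k)-g^i_\lambda(k+1)\rangle\ge\langle g^i_\lambda(k+1),\,v^j(k)-v^i(k+1)\rangle.$$

Since $g^i_\lambda(k+1)$ is a nonnegative multiple of $v^i(k+1)$, this case follows from the case $y=v$.

Finally, $z=x^i(k)$ in (2) gives $\|v^i(k)\|^2\le\langle v^i(k),w^i(k)-x^i(k)\rangle$. Multiplying by the $\theta\in[0,1]$ with $g^i_\lambda(k)=\theta v^i(k)$ and using $\theta^2\le\theta$, we obtain (5). ■

In particular, $\|x^i(k)\|\le1$ for all $k$, and $\delta(k)$ is nonincreasing and at most $2$.

The next lemma is where aperiodicity enters.

*Lemma 2:* Suppose that Assumption 1 holds and that $N$ is a storage for $y$. Let $p(s),\dots,p(s')$ be nonnegative row vectors with $p(t+1)A\le p(t)$, and put $S=p(s)(A^r+A^{r+1})N(s)$. Then

$$\sum_{t=s}^{s'}p(t)c_y(t+r)\le2\tau S,\qquad \sum_{t=s}^{s'}p(t)d_y(t+r)\le6\tau S.$$

*Proof:* Put $\Gamma_l(t)=A^lN(t)-N(t+l)$. Then

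$$\Gamma_l(t)=\sum_{q=0}^{l-1}A^{l-1-q}\Gamma_1(t+q)\ge\sum_{q=0}^{l-1}A^{l-1-q}e_y(t+q).\tag{6}$$

Let $I_0=i,I_1,\dots$ be the Markov chain with transition matrix $A$. Consider the points $y^{I_h}(t+l-h)$ for $h=0,\dots,l$. The step from $h$ to $h+1$ has mean square length $[A^he_y(t+l-1-h)]_i$. The Cauchy–Schwarz inequality and (6) therefore give

$$\sum_j[A^l]_{ij}\|y^i(t+l)-y^j(t)\|^2\le l\,[\Gamma_l(t)]_i.$$

For every $j$ we have

$$[c_y(t+r)]_i\le2\|y^i(t+r+1)-y^j(t)\|^2+2\|y^i(t+r)-y^j(t)\|^2.$$

Summing with the weights in (3) yields

$$c_y(t+r)\le\frac{2(r+1)}{\alpha}\big(\Gamma_r(t)+\Gamma_{r+1}(t)\big).$$

Since $e_y(t+r)\le\Gamma_{r+1}(t)$, the same bound holds for $d_y(t+r)$ with $6$ in place of $2$.

For fixed $q$, the condition on $p$ lets us telescope:

$$\sum_{t=s}^{s'}p(t)A^{l-1-q}\Gamma_1(t+q)\le p(s)A^{l-q}N(s+q)\le p(s)A^lN(s).$$

By (6), $\sum_tp(t)(\Gamma_r(t)+\Gamma_{r+1}(t))\le(r+1)S$, and both claims follow. ■

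We next give a sector inequality. The usual version involves the lengths of cycles [10]. Ours involves the size of a support.

*Lemma 3:* Let $f_{ij}\ge0$ satisfy $\sum_jf_{ij}=\sum_jf_{ji}$ for all $i$, and put $D(z)=\sum_{i,j}f_{ij}\|z^j-z^i\|^2$. If at most $\nu$ of the vectors $g^1,\dots,g^m$ are nonzero, then for all $z^1,\dots,z^m$,

$$\sum_{i,j}f_{ij}\langle g^i,z^j-z^i\rangle\le\nu\sqrt{D(g)D(z)}.$$

*Proof:* The circulation $f$ is a nonnegative combination of unit flows on simple cycles. By the Cauchy–Schwarz inequality, it suffices to treat one such flow.

If $g$ vanishes nowhere on the cycle, then the cycle has at most $\nu$ vertices. In that case we subtract one value of $g$ from all its values on the cycle, which changes neither side. We may thus assume that $g$ has a zero and at most $\nu$ nonzero values on the cycle.

Each nonzero value is then within $\nu$ edges of a zero, so $\|g^i\|^2\le\nu D(g)$. The sum of $\|g^i\|^2$ over the cycle is at most $\nu^2D(g)$. The Cauchy–Schwarz inequality completes the proof. ■

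The following lemma is the main step.

*Lemma 4:* Suppose that Assumption 1 holds. If $K$ is a power of two, then

$$\delta(2K)\le\max\{\delta(K)/2,\ 2^{32}m\tau/K\}.$$

*Proof:* Put $M=\delta(K)$ and assume that the claim fails. Since $\delta(2K)\le M\le2$, we have

$$\delta(2K)>M/2,\qquad \frac{m\tau}{KM}<2^{-32},\qquad K>2^{31}m(r+1).\tag{7}$$

*Step 1: Weights adapted to the time scale.* Let $\gamma=1/(4K)$ and $\mu=(\gamma/m)\mathbf 1^{\mathrm T}\sum_{l\ge0}(1-\gamma)^lA^l$. This probability vector satisfies

$$\mu=(1-\gamma)\mu A+(\gamma/m)\mathbf 1^{\mathrm T}.$$

For $l\le2K$ we have $(1-\gamma)^l\ge1/2$, and hence $\mu A^l\le2\mu$. The numbers $f_{ij}=\mu_i((1-\gamma)a^i_j+\gamma/m)$ satisfy the hypothesis of Lemma 3. Let $D$ be the corresponding form.

Let $y=x$ or $y=g_\lambda$, and put $F_y(t)=\mu N_y(t)$. By (4),

$$(1-\gamma)F_y(t+1)+(\gamma/m)\mathbf 1^{\mathrm T}N_y(t)\le F_y(t).$$

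Let $K\le s\le s'\le2K$. Multiplying by $(1-\gamma)^{t-s}$ and summing, we obtain

$$F_y(s')\le2F_y(s),\qquad \frac\gamma m\sum_{t=s}^{2K}\mathbf 1^{\mathrm T}N_y(t)\le2F_y(s).\tag{8}$$

Apply Lemma 2 with $p(t)=(1-\gamma)^{t-s}\mu$, for which $S\le4F_y(s)$. This gives $\sum_{t=s+r}^{2K}\mu d_y(t)\le48\tau F_y(s)$. Moreover,

$$D(y(t))\le\mu d_y(t)+2\gamma F_y(t)+2(\gamma/m)\mathbf 1^{\mathrm T}N_y(t).$$

Together with (8), these bounds yield

$$\sum_{t=s+r}^{2K}D(y(t))\le(48\tau+6)F_y(s)\le2^6\tau F_y(s).\tag{9}$$

Now let $g=g_\lambda$, and let $\nu_\lambda(t)$ be the number of agents with $\|v^i(t)\|>\lambda$. Average (5) with the weights $(1-\gamma)\mu_i$ and apply Lemma 3. The terms $\mu_i\gamma/m$ of $f_{ij}$ contribute an error of at most $2\gamma\sqrt{F_g(t)}$, because $\|x^j(t)-x^i(t)\|\le2$. Therefore

$$F_g(t)\le2\nu_\lambda(t)\sqrt{D(g(t))D(x(t))}+\sqrt{F_g(t)}/K.\tag{10}$$

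*Step 2: Elimination of fast agents.* Let $L$ be the least integer with $2^L\ge8m$. Define levels and times by

$$\lambda_l=(1-2^{-l})M/2,\qquad s_l=(2-2^{-l})K,\qquad 0\le l\le L+1.$$

By (7), each $s_l$ is an integer, and for $l\le L$ the set $W_l=\{s_l+r,\dots,s_{l+1}\}$ has at least $2^{-l-2}K$ elements. We show by induction that

$$F_{g_{\lambda_l}}(s_l)\le2^{-8l}M^2.\tag{11}$$

This is clear for $l=0$. Suppose that it holds for some $l\le L$, and write $g=g_{\lambda_{l+1}}$ and $\nu=\nu_{\lambda_{l+1}}$. Raising the level decreases the truncated norms, so $F_g(s_l)\le2^{-8l}M^2$ as well.

Each agent counted by $\nu(t)$ contributes at least $(\lambda_{l+1}-\lambda_l)^2=2^{-2l-4}M^2$ to $\mathbf 1^{\mathrm T}N_{g_{\lambda_l}}(t)$. Hence (8) and (11) give

$$\sum_{t\in W_l}\nu(t)\le2^{7-6l}mK.$$

By Markov's inequality, there is $t\in W_l$ at which each of $\nu(t)$, $D(g(t))$ and $D(x(t))$ is at most four times its mean over $W_l$. Using (9), we have at this time

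$$\nu(t)\le2^{11-5l}m,\qquad D(g(t))\le\frac{2^{10-7l}\tau M^2}{K},\qquad D(x(t))\le\frac{2^{10+l}\tau}{K}.\tag{12}$$

Also $\nu(t)\ge1$, because $\delta(t)>M/2>\lambda_{l+1}$, and $\sqrt{F_g(t)}\le2^{1-4l}M$ by (8). Thus (10) gives

$$F_g(t)\le3\nu(t)\,2^{10-3l}\tau M/K\le2^{23-8l}m\tau M/K.$$

By (7) and (8), $F_g(s_{l+1})\le2F_g(t)\le2^{-8(l+1)}M^2$. This completes the induction.

For $l=L$, however, (12) gives $1\le\nu(t)\le2^{11-5L}m<1$, a contradiction. ■

We can now prove the main result.

*Theorem 2:* If Assumption 1 holds, then for all $k\ge1$,

$$\Delta_k(A)\le\min\left\{\sqrt{\frac{8\tau}{k}},\ \frac{2^{34}m\tau}{k}\right\}.\tag{13}$$

If it holds for no pair $(r,\alpha)$, then $\Delta_k(A)=2$ for all $k$.

*Proof:* For $k<2r$, the first bound follows from $\delta(k)\le2$. For $k\ge2r$, fix $i$ and let $p(t)$ be row $i$ of $A^{k-r-t}$, where $0\le t\le k-r$. Since $c_x=N_v$, Lemma 1 gives $p(t)c_x(t+r)\ge\|v^i(k)\|^2$. Lemma 2 with $y=x$ and $S\le2$ then yields

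$$(k-r+1)\|v^i(k)\|^2\le4\tau,$$

which proves the first bound.

By Lemma 4 and induction, $K\delta(K)\le2^{33}m\tau$ for every power of two $K$. The second bound follows because $\delta$ is nonincreasing.

If Assumption 1 fails for all $(r,\alpha)$, then $2\ge\Delta_k(A)\ge\|A^{k+1}-A^k\|_\infty=2$. ■

The constant $2^{34}$ has not been optimized and is too large for numerical use. For reversible weights, an entropy argument of the kind used for random walks in [13] gives a moderate constant and a different dependence on the network.

*Theorem 3:* Suppose that Assumption 1 holds and that $\pi_ia^i_j=\pi_ja^j_i$ for all $i,j$, where $\pi$ is a positive probability row vector. Put $H=\log(1/\min_i\pi_i)$. Then for all $k\ge1$,

$$\Delta_k(A)\le\frac{96\,\tau(1+2\sqrt H)}{k}.$$

For symmetric $A$, one can take $H=\log m$.

*Proof:* Let $K\ge\max\{1,4r\}$ and $M=\delta(K)$, and choose $i$ with $\|v^i(2K)\|=\delta(2K)$. Let $p(t)$ be row $i$ of $A^{2K-t}$. For $t\in W=\{K+r,\dots,2K-r\}$, put

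$$f_{jl}=p_j(t)a^j_l,\qquad D_t(y)=p(t)d_y(t),\qquad J_t=\sum_{j,l}\big(\sqrt{f_{jl}}-\sqrt{f_{lj}}\big)^2.$$

Lemma 1 gives $\delta(2K)^2\le p(t)N_v(t)\le\sum_{j,l}f_{jl}\langle v^j,x^l-x^j\rangle$, with all vectors taken at time $t$. Adding the same sum with $j$ and $l$ exchanged, we get

$$\begin{aligned}
2\delta(2K)^2&\le\sum_{j,l}f_{jl}\langle v^j-v^l,x^l-x^j\rangle+\sum_{j,l}(f_{jl}-f_{lj})\langle v^l,x^l-x^j\rangle\\
&\le\sqrt{D_t(v)D_t(x)}+2M\sqrt{J_tD_t(x)}.
\end{aligned}\tag{14}$$

The last step factors $f_{jl}-f_{lj}$ as a difference of squares and uses the Cauchy–Schwarz inequality. Lemma 2, applied to the vectors $p(t+r)$ with $s=K$, gives

$$\sum_{t\in W}D_t(x)\le12\tau,\qquad \sum_{t\in W}D_t(v)\le12\tau M^2.$$

To bound $J_t$, put $h_j(k)=[A^k]_{ij}/\pi_j$ and $y^j(k)=\sqrt{h_j(k)}$. Reversibility gives $h(k+1)=Ah(k)$ and $J_t=\pi d_y(2K-t)$. The function $\psi(a)=a\log a-a+1\ge0$ satisfies

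$$\psi(a)-\psi(b)-\psi'(b)(a-b)=a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$$

for $a\ge0$ and $b>0$. Take $a=h_l(k)$ and $b=h_j(k+1)$, and average with the weights $a^j_l$. This shows that $N_j(k)=\psi(h_j(k))$ is a storage for $y$. (If $b=0$, every $a$ with positive weight is zero and (4) is trivial.) Since $\pi N(0)=\log(1/\pi_i)\le H$, Lemma 2 with the constant vector $\pi$ gives $\sum_{t\in W}J_t\le12\tau H$.

Put $C=12\tau(1+2\sqrt H)$. Summing (14) over $W$, which has at least $K/2$ elements, gives $K\delta(2K)^2\le C\delta(K)$, that is,

$$\big(2K\delta(2K)\big)^2\le4C\cdot K\delta(K).$$

We also have $\delta(1)\le4C$, and $2K\delta(2K)\le16r\le4C$ when $K<4r$. By induction, $K\delta(K)\le4C$ for every power of two $K$. Hence $k\delta(k)\le8C$ for all $k$. ■

Increments control disagreement, as they do for cyclic projections [7].

*Corollary 1:* Let the communication graph be strongly connected and aperiodic. Let $\pi$ be the stationary distribution of $A$, and let $\beta$ be the least positive value of $\pi_ia^i_j$. Then

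$$\max_{i,j}\|x^i(k)-x^j(k)\|^2\le\frac{8(m-1)}{\beta}R^2\Delta_k(A)=O(R^2/k),$$

where the implied constant depends only on $A$.

*Proof:* In our normalization, (4) gives $\pi e_x(k)\le\pi(N_x(k)-N_x(k+1))\le2\delta(k)$. Also $\pi c_x(k)\le\delta(k)^2\le2\delta(k)$. Hence $\pi d_x(k)\le8\delta(k)$. Now apply the Cauchy–Schwarz inequality along a shortest path between $i$ and $j$, and use Theorem 2. ■

For the problem $Bx=c$, $x\ge0$ studied in [4], agent $j$ always satisfies equation $j$. Corollary 1 therefore gives $\|Bx^i(k)-c\|=O(\|B\|_FR/\sqrt k)$ for every solvable system, where $\|B\|_F$ is the Frobenius norm. The implied constant involves no condition number of $B$.

## IV. Optimality of the Bounds

In this section, we show that the orders obtained above are attained.

*Theorem 4:* There is an absolute constant $\kappa>0$ for which the following statements hold.

1) Let $m\ge6$ and $0<\alpha\le1/2$. For the directed ring with $a^i_i=\alpha$ and $a^i_{i+1}=1-\alpha$ (indices modulo $m$),
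$$\Delta_k(A)\ge\kappa\min\{1,(\alpha k)^{-1/2}\}\ \text{ if }1\le k\le m^2/\alpha,\qquad \Delta_k(A)\ge\kappa m/k\ \text{ if }k\ge m^2.$$

2) For every strongly connected aperiodic network with $m\ge2$, the quantity $\Delta_k(A)$ has exact order $1/k$ as $k\to\infty$. The worst-case disagreement for $R\le1$ has exact order $k^{-1/2}$.

3) For every sufficiently large integer $h$ and every $k\ge h$, there is a symmetric $A$ of order $m=2^{2h+1}-1$ with all $a^i_i\ge1/2$ and $\Delta_k(A)\ge\kappa\sqrt{\log m}/k$.

4) For every $r\ge2$, there is a strongly connected aperiodic network without self-loops that satisfies (3) with $\alpha=1/2$ and has $\Delta_k(A)\ge1/2$ for all $k\le(r+1)^2/10$.

*Proof:* Suppose that $X_i$ is the real or complex line spanned by a unit vector $\phi_i$, where $\mathbb C^n$ is identified with $\mathbb R^{2n}$. Writing $x^i(k)=\xi_i(k)\phi_i$ turns (1) into

$$\xi_i(k+1)=\sum_ja^i_j(\phi_i^*\phi_j)\,\xi_j(k).\tag{15}$$

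*Statement 1.* Let $\omega^m=1$ with $\zeta=|1-\omega|\le1$, and let $0<\sigma\le1-\alpha$. Take $\phi_i=(\sqrt{1-\epsilon},\sqrt\epsilon\,\omega^i)\in\mathbb C^2$ with $\epsilon=\sigma/(1-\alpha)$, and $\xi_i(0)=1$. Then (15) gives $\xi_i(k)=z^k$ with $z=1-\sigma(1-\omega)$. Since $|z|^2=1-\sigma(1-\sigma)\zeta^2\ge3/4$,

$$\Delta_k(A)\ge|1-z||z|^k\ge\sigma\zeta\exp\big(-k\sigma(1-\sigma)\zeta^2\big).$$

The nonzero values of $|1-\omega|$ are $2\sin(\pi q/m)$ for $1\le q\le m/2$. The first lies in $[4/m,\min\{1,7/m\}]$, the last exceeds one, and consecutive values have ratio at most two.

If $k\le m^2/\alpha$, then $b=\min\{1,(\alpha k)^{-1/2}\}\ge1/m$. We can therefore choose $\zeta\in[b/2,\min\{1,7b\}]$, and we take $\sigma=1-\alpha$. If $k\ge m^2$, we take $q=1$ and $\sigma=m^2/(2k)$. In both cases the exponential factor is at least $\exp(-49)$, and the claims follow.

*Statement 2.* The upper bounds are Theorem 2 and Corollary 1. For the lower bounds, take $\phi_1=(\cos\theta,\sin\theta)$ and $\phi_i=(1,0)$ for $i\ge2$. As $\theta$ goes from zero to a right angle, the matrix in (15) stays nonnegative. Its spectral radius $\rho$ moves continuously from $1$ to a value below $1$, because $A$ is irreducible.

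For large $k$, choose $\theta$ with $\rho=k/(k+1)$, and let $\xi(0)$ be a corresponding nonnegative eigenvector with largest entry one. Then $\delta(k)=\rho^k/(k+1)$, and $\rho^k\ge1/3$.

For subspaces, (4) with $N=N_x$ is an equality. With $\pi$ the stationary distribution, we get

$$\pi e_x(k)=(1-\rho^2)\,\pi N_x(k)\ge\frac{\min_i\pi_i}{9(k+1)}.$$

Since $e_x\le2d_x+2c_x$ and $\pi c_x(k)\le(k+1)^{-2}$, the squared disagreement is at least of order $1/k$.

*Statement 3.* Take the complete binary tree of depth $2h$. Give each edge weight $\epsilon=h/(60k)$ in both directions, and put the remaining weight on self-loops. Start the Markov chain at depth $h$. Until it reaches the root or a leaf, its change in depth is a walk $Z_t$ on the integers with steps $+1$, $-1$ and $0$ of probabilities $2\epsilon$, $\epsilon$ and $1-3\epsilon$.

The expected number of moves of $Z$ by time $2k$ is $h/10$. So the two processes agree up to time $2k$ with probability at least $9/10$. Let $q=\lceil300k/\sqrt h\rceil$, which is at most $k$ for large $h$. The means of $Z_k$ and $Z_{k+q}$ differ by at least $5\sqrt h$, and their variances are at most $h/10$. By Chebyshev's inequality, each lies on its own side of the midpoint of the means with probability at least $9/10$.

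The laws of the chain at times $k$ and $k+q$ thus have total variation distance at least $3/5$. Since $\|A^{t+1}-A^t\|_\infty$ is nonincreasing in $t$, we obtain $q\Delta_k(A)\ge\|A^{k+q}-A^k\|_\infty\ge1$, which proves the claim.

*Statement 4.* Let $n\ge4r(r+1)$. The agents are the tuples $s=(s_1,\dots,s_r)$ of distinct elements of $\{1,\dots,n\}$. Agent $s$ gives equal weights to the agents $(s_2,\dots,s_r,u)$ with $u\notin\{s_1,\dots,s_r\}$. Any two tuples are joined in $2r$ steps through a tuple disjoint from both, so $A^{2r}$ is positive.

Couple the chain with one that appends independent uniform symbols. This shows that all rows of $A^r$ and $A^{r+1}$ are within total variation distance $r(r+1)/n\le1/4$ of the uniform law on $\{1,\dots,n\}^r$. Hence (3) holds with $\alpha=1/2$.

Let $\phi_s\in\mathbb R^n$ have the entry

$$b_l=(-1)^l\sqrt{\frac{2}{r+1}}\,\sin\frac{\pi l}{r+1}$$

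in position $s_l$ for $l=1,\dots,r$, and zeros elsewhere. The vector $(b_l)$ is the classical unit eigenvector of the adjacency matrix of a path for the eigenvalue $-2\rho$, where $\rho=\cos(\pi/(r+1))$. Along every edge, the inner product in (15) therefore equals $\sum_{l<r}b_lb_{l+1}=-\rho$. So $x^s(k)=(-\rho)^k\phi_s$ is a trajectory, and

$$\delta(k)\ge\rho^k\ge1-\frac{\pi^2k}{2(r+1)^2}\ge\frac12$$

in the stated range. ■

For $\alpha=1/2$, the ring has $\tau=2$, and Statement 1 matches (13) up to an absolute factor for all $m\ge6$ and all $k$. For smaller $\alpha$, the choice $k=\lfloor m^2/\alpha\rfloor$ shows that the coefficient $m\tau=m/\alpha$ of $1/k$ has the right order.

Self-loops are not essential to this example. Replace each agent by two copies that give weight $\alpha$ to each other and weight $(1-\alpha)/2$ to each copy of the next agent. The new network has the same trajectories and satisfies (3) with $r=1$ and the same $\alpha$.

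Statement 4 shows that the square in $\tau$ cannot be lowered in the first bound of (13). This effect is caused by the constraints. Without them, the increments in that network are arbitrarily small after $r$ steps when $n$ is large. With them, the agents oscillate for order $r^2$ steps.

## V. Conclusion

For fixed stochastic weights and convex sets with a common point, we have shown that the worst-case increment of the projected consensus algorithm either equals $2R$ forever or is $O(R\min\{\sqrt{\tau/k},m\tau/k\})$. For bounded $\tau$, this order is optimal in $m$ and $k$, and symmetric weights reduce the factor $m$ to order $\sqrt{\log m}$. On strongly connected aperiodic networks, we also obtained the optimal order $k^{-1/2}$ for the disagreement of the last iterate. These results do not bound the distance to the limit point. The best absolute constants and the exact joint dependence on all four parameters $r$, $\alpha$, $m$ and $k$ remain open.
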